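# Constitutional Neutrality under Monopsonistic Lobbying

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial models of lawmaking predict that supermajorities, second chambers and vetoes make legislation dearer and rarer. This paper shows that the effect can vanish entirely when politicians choose platforms to earn lobbying rents. We extend the one-dimensional uniform-wage model of Shum (2025) to any number of politicians, any monotone voting rule, and benefactors who enter only if their bill is worth the anticipated wage. Suppose that any two winning coalitions share at least two members, and that benefactors' ideology density and demand are log-concave. Then, for any continuous strictly increasing cost, pure equilibria exist, and all of them, under all such rules, pass the same bills at the same wages. The equilibria are exactly the profiles in which two minimal blocking coalitions occupy fixed wings and everyone else occupies a fixed center.

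**Highlights**

- Monopsonistic lobbying on a line is solved for all rules without a lone tie-breaker, given log-concavity.
- These rules all yield the same gridlock interval, wages and enacted bills.
- Their equilibrium parties are minimal blocking coalitions.
- Further results cover general densities, tie-breakers, coordination and elections.

**Keywords:** Polarization, Lobbying, Monopsony, Voting rules, Simple games

## 1. Introduction

The classic case for checks and balances is that they make special-interest legislation harder to obtain (Buchanan and Tullock, 1962). Spatial models make the argument precise: supermajorities and additional veto players widen the gridlock interval (Krehbiel, 1998; Tsebelis, 2002). Vote-buying models likewise trace the price of a bill to the voting rule (Young, 1978; Groseclose and Snyder, 1996; Diermeier and Myerson, 1999; Le Breton and Zaporozhets, 2010).

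These comparisons hold legislators' positions fixed, and Shum (2025) gives a reason not to. In his model a benefactor needs the support of both of two politicians and pays them a common wage. The politicians position themselves to earn rents from that wage, and with uniformly distributed benefactors they settle at $(\tfrac14,\tfrac34)$. Shum suggests that larger bodies without unanimity, or coordination among politicians, would change the benefactor's leverage. He leaves both questions open.

The two-politician payoffs coincide with those of a spatially price-discriminating duopoly, in which locations that minimize total transport cost form an equilibrium (Hurter and Lederer, 1985; Lederer and Hurter, 1986). We use that idea to construct equilibria. From the theory of optimal quantizers we borrow the use of log-concavity to obtain uniqueness (Trushkin, 1982; Kieffer, 1983). The new step is to reduce a legislature with an arbitrary, possibly very asymmetric, voting rule to the two-politician game.

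Other related work relies on different mechanisms. Harstad (2010) studies how the voting rule affects the choice of delegates. Gerardi and Yariv (2007) show that communication among privately informed voters makes veto-free rules equivalent. Osborne and Tourky (2008) derive two parties from economies of party size. Our model has no private information, communication or economies of size, and it allows vetoes.

This note proves a neutrality theorem. Call a constitution *checked* if any two winning coalitions share at least two members. This class includes every system that requires majorities in two separate chambers. On a one-dimensional ideology space with log-concave benefactor density and demand, we find all pure equilibria of all checked constitutions. The constitution determines who stands on the wings. It has no effect on where the wings stand, what a bill costs, or which bills pass. Under additional assumptions stated below, we then examine general densities, unchecked constitutions, coordination and electoral motives.

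## 2. Model

Politicians $i\in N=\{1,\dots,n\}$ choose platforms $x_i\in[0,1]$. Supporting a bill at $b\in[0,1]$ costs politician $i$ the amount $c(|x_i-b|)$. The function $c$ is continuous and strictly increasing, and we normalize $c(0)=0$.

A *constitution* is a nonempty family $\mathcal W$ of *winning* subsets of $N$, closed under taking supersets. It is *proper* if any two winning coalitions intersect. It is *checked* if any two, possibly equal, share at least two members. A *dictator* is a politician who wins alone. A coalition is *blocking* if it meets every winning coalition, or equivalently if its complement is not winning. It is *minimal blocking* if, in addition, no proper subset is blocking.

A benefactor at $b$ provides a non-excludable service, which acts as a uniform wage for everyone who supports her bill. She provides the least amount that attracts a winning coalition:

$$
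w(b)=c(\rho(b)),\qquad \rho(b)=\min_{C\in\mathcal W}\ \max_{j\in C}|x_j-b|. \tag{1}
$$

Benefactors' ideologies have a density $f$ that is continuous on $[0,1]$ and positive on $(0,1)$. Each benefactor also has a value $v$ for her bill, independent of $b$. She enters, and her bill passes, if $v\ge w(b)$. We call $G(r)=\Pr[v\ge c(r)]$ *demand*, and assume it is continuous and positive on $[0,1]$. Active benefactors have density

$$
g(b)=f(b)\,G(\rho(b)). \tag{2}
$$

Writing $[a]^+=\max\{a,0\}$, politician $i$ earns

$$
U_i=\int_0^1\big[w(b)-c(|x_i-b|)\big]^+g(b)\,db. \tag{3}
$$

Entry and platforms are chosen simultaneously, and wages are set afterwards. An *equilibrium* is thus a pure profile at which no politician can raise (3) by moving, when the wage responds according to (1) and $g$ stays at the value (2) implied by the profile.

The *two-politician game* has $n=2$ and $\mathcal W=\{N\}$, which is checked. Shum's model is that game with $f\equiv G\equiv1$.

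## 3. Results

### 3.1. Benchmark

Suppose first that platforms are exogenous. Removing coalitions from $\mathcal W$ then weakly raises every wage and weakly shrinks the set of bills that pass. For example, let $x_i=i/(n+1)$ and require $k$ votes. A bill at $b=0$ costs $c(k/(n+1))$, which is strictly increasing in $k$. With fixed platforms, the model reproduces the standard case for checks and balances.

### 3.2. Payoff Intuition

Consider a legislature with a left wing and a right wing, each able to block. Every benefactor must then pay enough to attract the more distant wing.

If a wing can still block without one of its members, that member has no influence on the wage. She does best by minimizing her expected cost, so she moves to the center. Departures stop when every remaining member is needed to block. A member who left at that point would offer distant benefactors a cheaper winning coalition, and they would cut their wages. She is in much the same position as one of Shum's two politicians.

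A stricter constitution lets smaller groups block. It therefore releases politicians to the center while leaving the incentives of the wage-setters unchanged.

### 3.3. Equilibrium

**Theorem 1.** *Let $f$ and $G$ be log-concave. There are points $x^*<z^*<y^*$, depending only on $(c,f,G)$, such that the following hold for every $n$ and every checked constitution.*

*(i) A profile is an equilibrium if and only if one minimal blocking coalition stands at $x^*$, another stands at $y^*$, and all other politicians stand at $z^*$. Such profiles exist.*

*(ii) In every equilibrium the wage is*

$$
w^*(b)=\max\{c(|x^*-b|),\,c(|y^*-b|)\},
$$

*and a bill $(b,v)$ passes if and only if $v\ge w^*(b)$.*

*If $f\equiv G\equiv 1$, then $(x^*,z^*,y^*)=(\tfrac14,\tfrac12,\tfrac34)$ for every $c$.*

Appendix A contains the proof. Demand is log-concave, for instance, when all benefactors always enter, or when $c$ is convex and $v$ has a log-concave survival function.

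In a chamber of 100, a quota of 51 produces two parties of 50. A quota of 60 produces wings of 41 and a center of 18. Unanimity produces one politician on each wing and a center of 98. The gridlock interval is $[x^*,y^*]$ in all three cases, and the same bills pass at the same wages.

Part (i) is a counterpart of the size principle of Riker (1962), with minimal blocking coalitions in place of minimal winning ones. It can also determine who opposes whom. Take a majority-rule chamber of odd size and a president with an absolute veto. The only disjoint minimal blocking coalitions are the president and a bare majority of the chamber, so every equilibrium features divided government.

One could instead let benefactors enter after observing platforms. Every pure equilibrium under that timing is also an equilibrium in our sense (Appendix A, Step 7). Part (ii) and the "only if" half of part (i) therefore carry over, although we do not claim existence for that timing.

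Without log-concavity, the two-politician game still governs every checked constitution.

**Theorem 2.** *Let $G\equiv1$, and drop the log-concavity of $f$.*

*(i) Every equilibrium wage schedule of a checked constitution is the pointwise minimum of finitely many equilibrium wage schedules of the two-politician game.*

*(ii) There is one schedule that is an equilibrium wage schedule of every checked constitution.*

*Hence all equilibria of all checked constitutions share one wage schedule if and only if the two-politician game has a unique equilibrium up to relabeling.*

### 3.4. Tie-Breakers

A proper constitution that is not checked has two winning coalitions with exactly one common member. Such a tie-breaker is the only source of other outcomes.

**Theorem 3.** *Let $f$ and $G$ be log-concave, and let $\mathcal W$ be proper with no dictator. Every equilibrium either has the form in Theorem 1(i), or has a politician who is alone at her platform and wins both with everyone to her left and with everyone to her right.*

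*If $f\equiv G\equiv1$, this politician stands at $\tfrac12$ and all others stand in $\{\tfrac16,\tfrac14,\tfrac5{18},\tfrac{13}{18},\tfrac34,\tfrac56\}$. The minimal intervals containing a winning coalition are then $[\tfrac16,\tfrac12]$, $[\tfrac12,\tfrac56]$, and possibly $[\tfrac14,\tfrac34]$.*

In Shum's environment, all proper non-dictatorial constitutions together thus generate at most three wage schedules. Majority rule with odd $n\ge3$ has equilibria, all of the second kind (Appendix C). There a bill at $0$ costs $c(\tfrac12)$ rather than $c(\tfrac34)$. A first check on such a chamber changes wages, and further checks do not.

### 3.5. Coordination

We next allow joint deviations without side payments, holding entry fixed as before.

**Theorem 4.** *In the setting of Theorem 1, let $f$ be symmetric about $\tfrac12$. At any equilibrium, a nonempty coalition that can make all its members strictly better off by changing their platforms must be blocking. The two wings together can do so by moving outward.*

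### 3.6. Elections

Finally, let politician $i$ maximize $U_i+e_i(x_i)$, where the continuously differentiable function $e_i$ represents her electoral concerns. Define

$$
\omega(\varepsilon)=\max\{|r-s|:\ r,s\in[0,1],\ |c(r)-c(s)|\le\varepsilon\},
$$

which tends to zero with $\varepsilon$. Call an interval *winning* if the politicians in it form a winning coalition. The *pivots*, which bound the gridlock interval, are

$$
p=\max\{t:[t,1]\text{ is winning}\},\qquad q=\min\{t:[0,t]\text{ is winning}\}.
$$

**Theorem 5.** *Let $f\equiv G\equiv1$ and let $\mathcal W$ be checked.*

*(i) Suppose $|e_i'|\le\varepsilon$ for all $i$. In every equilibrium, each platform is within $\omega(\varepsilon)$ of $\tfrac14$, $\tfrac12$ or $\tfrac34$, and $\rho(b)$ is within $\omega(\varepsilon)$ of $\max\{b-\tfrac14,\tfrac34-b\}$ for all $b$.*

*(ii) Suppose $c$ is Lipschitz and each $e_i'$ is $K$-Lipschitz. Suppose also that, for some $\eta\in(0,\tfrac12]$, each $e_i$ is nondecreasing on $[0,\eta]$ and nonincreasing on $[1-\eta,1]$. There is $\delta>0$, depending only on $(c,K,\eta)$, such that in every equilibrium $q-p\ge\delta$ and no platform lies in $(p,p+\delta)$ or $(q-\delta,q)$.*

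*(iii) An equilibrium exists if the $e_i$ all coincide, or if $\mathcal W$ is a quota rule $\{C:|C|\ge k\}$.*

Neither bound depends on the constitution or on $n$. By (i), weak electoral motives disturb neutrality only slightly. By (ii), even strong ones cannot close the gaps next to the pivots. If the peaks of the $e_i$ are evenly spread over $[\eta,1-\eta]$, elections alone would leave gaps of order $1/n$ between neighbors. Lobbying opens a gap that does not shrink as the legislature grows.

## 4. Discussion

In this model, a constitutional comparison that holds platforms fixed can attribute to the voting rule an effect that disappears once platforms adjust. The conclusion uses pure strategies, one ideological dimension, certain votes, and one rule for all bills. Neutrality of the set of enacted bills also uses the public nature of the wage, since a benefactor who paid each supporter separately would care how many there were.

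We have not settled existence for all unchecked constitutions, or for general checked constitutions with heterogeneous electoral motives. Whether a form of neutrality survives random absences is also open.

## Appendix A. Proof of Theorem 1

Write $c_t(b)=c(|t-b|)$, and let $N(I)$ be the set of politicians with platforms in $I$. In Steps 1–5 the constitution need only be proper with no dictator, as every checked constitution is. Steps 1–3 do not use log-concavity.

### Step 1: Clienteles

Fix a profile. The pivots are platforms, and properness gives $p\le q$. A *minimal interval* is a winning closed interval that contains no smaller one. Its endpoints $x\le y$ are platforms, with $x\le p$ and $y\ge q$. By (1),

$$
\rho(b)=\min_{[x,y]\text{ minimal}}\max\{b-x,\ y-b\}. \tag{A.1}
$$

For $x\le p$, let $R(x)$ be the least $y$ such that $[x,y]$ is winning. For $y\ge q$, let $L(y)$ be the greatest such $x$. Then $R(x)$ is the right endpoint of some minimal interval, and $L(y)$ is the left endpoint of one.

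Define the *clientele* $S_i=(\alpha_i,\beta_i)$ of politician $i$ by

$$
\alpha_i=\begin{cases}\frac{L(x_i)+x_i}{2},&x_i\ge q,\\ 0,&x_i<q,\end{cases}
\qquad
\beta_i=\begin{cases}\frac{x_i+R(x_i)}{2},&x_i\le p,\\ 1,&x_i>p.\end{cases}
$$

For $b\ge x_i$, we have $\rho(b)\le b-x_i$ exactly when $[x_i,2b-x_i]$ is winning, and similarly for $b\le x_i$. So, up to endpoints, $S_i$ is the set on which $\rho(b)>|x_i-b|$.

Next define the threshold

$$
\tau_i(b)=\min_{C\in\mathcal W}\ \max_{j\in C\setminus\{i\}}|x_j-b|,
$$

which does not depend on $x_i$. We have $\tau_i\le\rho\le\max\{\tau_i,|x_i-b|\}$. Hence $\tau_i$ exceeds $|x_i-b|$ exactly when $\rho$ does, and in that case $\tau_i=\rho$. The payoff from moving to $t$ is therefore

$$
U_i(t)=\int_0^1[c(\tau_i)-c_t]^+g\,db. \tag{A.2}
$$

Call an interval $S\supseteq S_i$ *admissible* for $i$ if $\tau_i(b)\ge|x_i-b|$ on $S$. The clientele itself is admissible. For admissible $S$ we have $U_i(t)\ge\int_S(c(\tau_i)-c_t)g$, with equality at $t=x_i$. Thus

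$$
U_i(t)-U_i(x_i)\ge\int_S(c_{x_i}-c_t)\,g\,db. \tag{A.3}
$$

We will also use the following observation and its mirror image.

$(\ast)$ If $N([0,x_i))\cup\{i\}$ is not winning, then $\tau_i(b)\ge x_i-b$ for all $b<x_i$, so $(0,\beta_i)$ is admissible.

### Step 2: First-order conditions

Let $h\ge0$ be bounded, piecewise continuous, and zero outside $[0,1]$. Then

$$
\int c_t\,h\,db=\int_0^1\Big(\int h-\int_{t-r}^{t+r}h\Big)\,dc(r).
$$

The measure $dc$ has no atoms, so dominated convergence gives

$$
\frac{d}{dt}\int c_t\,h\,db=\int_0^1h(t-r)\,dc(r)-\int_0^1h(t+r)\,dc(r). \tag{A.4}
$$

When the denominator is positive, define

$$
\pi(t;h)=\frac{\int_0^1h(t+r)\,dc(r)}{\int_0^1h(t-r)\,dc(r)}.
$$

Take $h=g\mathbf 1_S$ for a nonempty interval $S=(\alpha,\beta)$. The derivative (A.4) is negative for $t\le\alpha$ and positive for $t\ge\beta$. Any minimizer $t$ of $\int_Sc_tg$ therefore lies in $S$ and satisfies $\pi(t;g\mathbf 1_S)=1$.

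**Lemma 1.** *In equilibrium, $x_i\in S_i$ and $\pi(x_i;g\mathbf 1_S)=1$ for every $S$ admissible for $i$. If $p=q$, exactly one politician stands at $p$.*

*Proof.* As there is no dictator, $\tau_i(t)>0$ at any unoccupied $t$, so moving there yields a positive payoff. Hence $S_i$ is nonempty. By (A.3), $x_i$ minimizes $\int_Sc_tg$ for each admissible $S$. This proves the first claim.

Suppose $p=q$ and two politicians $i\ne j$ stand there. The coalitions $N([0,p))\cup\{i\}$ and $N((p,1])\cup\{j\}$ are disjoint, so one is not winning, say the first. By $(\ast)$, both $(\alpha_i,\beta_i)$ and $(0,\beta_i)$ are admissible for $i$. Since $\alpha_i\ge p/2>0$, the two ratios have the same positive numerator and different denominators. They cannot both equal $1$. ∎

### Step 3: Constructing equilibria

For a fixed $g$, continuous on $[0,1]$ and positive on $(0,1)$, put

$$
\psi(z)=\int c_z\,g,\qquad \Psi(x,y)=\int\min\{c_x,c_y\}\,g.
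$$

**Lemma 2.** *There are $x\le z\le y$ such that $(x,y)$ minimizes $\Psi$ and $z$ minimizes $\psi$. Take any such triple and any disjoint minimal blocking coalitions $A$ and $B$. If $A$ stands at $x$, $B$ at $y$, and everyone else at $z$, then no politician gains by moving, given $g$.*

*Proof.* Let $\Phi(x,z,y)$ be the integral against $g$ of the sum of the two smallest of $c_x,c_z,c_y$. It is symmetric in its arguments, and $\Phi(x,z,y)\le\Psi(x,y)+\psi(z)$. Equality holds when $x\le z\le y$, because then $c_z\le\max\{c_x,c_y\}$. Hence $\min\Phi=\min\Psi+\min\psi$, and the triples in the statement are exactly the ordered minimizers of $\Phi$.

Every winning coalition meets both $A$ and $B$. For $i\notin A\cup B$, this gives $c(\tau_i)=\max\{c_x,c_y\}$. By (A.2),

$$
U_i(t)=\psi(x)+\psi(y)-\Phi(x,t,y),
$$

which is maximized at $z$. Now let $i\in A$; the argument for $B$ is symmetric.

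*Case A: $B\cup\{i\}$ is winning.* Then $c(\tau_i)=c_y$, so $U_i(t)=\psi(y)-\Psi(t,y)$. This is maximized at $x$.

*Case B: $B\cup\{i\}$ is not winning.* Every winning coalition contains a member of $B$ and a politician outside $B\cup\{i\}$. The latter stands at $x$ or $z$, so $c(\tau_i)\ge\max\{c_z,c_y\}$. Equality holds because $(N\setminus A)\cup\{i\}$ is winning, by minimality of $A$. Thus $U_i(t)=\psi(z)+\psi(y)-\Phi(t,z,y)$, which is maximized at $x$. ∎

### Step 4: The three points

For $0<x<y<1$ and $m=(x+y)/2$, define

$$
\pi^-(x,y)=\pi\big(x;\ f(b)G(y-b)\mathbf 1_{b<m}\big),\qquad
\pi^+(x,y)=\pi\big(y;\ f(b)G(b-x)\mathbf 1_{b>m}\big).
$$

**Lemma 3.** *Let $f$ and $G$ be log-concave.*

*(a) If $x<x'$ and $y-x\ge y'-x'$, then $\pi^-(x,y)>\pi^-(x',y')$.*

*(b) If $(x,y)\ne(x',y')$ and $x+y\le x'+y'$, then $\pi^-(x,y)>\pi^-(x',y')$ or $\pi^+(x,y)>\pi^+(x',y')$.*

*(c) $\pi(t;f)$ is strictly decreasing on $(0,1)$.*

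*Proof.* Extend $f$ by zero outside $[0,1]$. Extend $G$ by $G(0)$ on the left and by zero on the right. Both remain log-concave. Put $d=y-x$ and

$$
h(u)=f(x+u)\,G(d-u)\,\mathbf 1_{u<d/2},
$$

and define $d'$ and $\tilde h$ likewise from $(x',y')$.

A log-concave function $\varphi$ satisfies $\varphi(a+r)\varphi(a'-s)\ge\varphi(a-s)\varphi(a'+r)$ whenever $a\le a'$ and $r,s>0$. Apply this to the three factors, with the shifts $x\le x'$, $-d\le-d'$ and $-d/2\le-d'/2$. Multiplying gives

$$
h(r)\,\tilde h(-s)\ge h(-s)\,\tilde h(r). \tag{A.5}
$$

For $0<r<d/2$ and $x<s<x'$, the left side is positive and the right side is zero. Integrating against $dc(r)\,dc(s)$ proves (a). The same argument with only the factor $f$, and $0<r<1-x$, proves (c).

Reflecting $[0,1]$ turns (a) into the statement that $y<y'$ and $d\le d'$ imply $\pi^+(x,y)>\pi^+(x',y')$. Under the hypothesis of (b), $d\ge d'$ forces $x<x'$, while $d\le d'$ forces $y<y'$. This proves (b). ∎

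By (b), at most one pair solves $\pi^-=\pi^+=1$. We now show that one does. For $0\le x\le y\le1$, let

$$
g_{xy}(b)=f(b)\,G(\max\{b-x,\ y-b\}).
$$

This function is log-concave, because $\log G$ is concave and nonincreasing.

Consider an ordered minimizer of $\Psi$ under $g_{xy}$. Its two coordinates differ, since separating equal ones lowers $\Psi$. Each coordinate minimizes the cost on its own side of their midpoint. By Step 2, the minimizer solves $\pi^-=\pi^+=1$ with $(g_{xy},1)$ in place of $(f,G)$. Lemma 3 does not require $\int f=1$, so the minimizer is unique. By the maximum theorem it is continuous in $(x,y)$.

Brouwer's theorem gives a fixed point $(x^*,y^*)$. Put $g^*=g_{x^*y^*}$ and $m^*=(x^*+y^*)/2$. Then $(x^*,y^*)$ minimizes $\Psi$ under $g^*$, and it is the unique solution of $\pi^-=\pi^+=1$ for $(f,G)$.

By Step 2 and Lemma 3(c), $\psi$ has a unique minimizer $z^*$ under $g^*$, characterized by $\pi(z^*;g^*)=1$. Since $\pi(x^*;g^*)>\pi(x^*;g^*\mathbf 1_{b<m^*})=1$, we have $x^*<z^*$. Similarly $z^*<y^*$. None of these points depends on $n$ or $\mathcal W$.

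### Step 5: Equilibria with $p<q$

Consider an equilibrium with $p<q$. If $[x,y]$ is a minimal interval with midpoint $m$, politicians at $x$ and $y$ have clienteles $(0,m)$ and $(m,1)$. Lemma 1 gives

$$
\pi(x;g\mathbf 1_{b<m})=\pi(y;g\mathbf 1_{b>m})=1.
$$

Minimal intervals are not nested, so they are ordered from left to right. Let $[x,y]$ be the leftmost. For $b<m$, (A.1) gives $\rho(b)=y-b$. Hence $\pi^-(x,y)=1$.

For $b>m$ we have $\rho(b)\le b-x$. Since $\rho$ is 1-Lipschitz and $G$ is nonincreasing and log-concave,

$$
\frac{G(\rho(b+s))}{G(\rho(b))}\ge\frac{G(\rho(b)+s)}{G(\rho(b))}\ge\frac{G(b-x+s)}{G(b-x)}
\qquad(0\le s\le1-b).
$$

So on $(m,1)$, the density $g$ is $f(b)G(b-x)$ times a nondecreasing function. Measured from $y$, these two weights satisfy (A.5), with $g\mathbf 1_{b>m}$ in the role of $h$. Integrating gives $\pi^+(x,y)\le1$.

Symmetrically, the rightmost minimal interval $[x',y']$ satisfies $\pi^+(x',y')=1$ and $\pi^-(x',y')\ge1$. By Lemma 3(b), the two intervals coincide. There is therefore only one minimal interval. It solves $\pi^-=\pi^+=1$, so $[p,q]=[x^*,y^*]$. By (A.1), $w=w^*$ and $g=g^*$.

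A politician at $t<x^*$ would have $R(t)=y^*$, and Lemma 1 would give $\pi^-(t,y^*)=1$. This contradicts Lemma 3(a). Likewise nobody stands to the right of $y^*$. A politician in $(x^*,y^*)$ has clientele $(0,1)$, so she stands at $z^*$.

The coalition $A$ at $x^*$ is blocking, because $(p,1]$ is not winning. Suppose $A\setminus\{i\}$ were blocking for some $i\in A$. Then $\tau_i(b)\ge|x^*-b|$ everywhere, so $(0,1)$ would be admissible for $i$. Lemma 1 would give $x^*=z^*$, which is false. Hence $A$ is minimal blocking, and so is the coalition at $y^*$.

### Step 6: Conclusion

Let $\mathcal W$ be checked. If $p=q$, the winning coalitions $N([0,p])$ and $N([p,1])$ share two members, both standing at $p$. Lemma 1 rules this out in equilibrium, so Step 5 applies to every equilibrium.

Conversely, a profile of the stated form has $w=w^*$ and $g=g^*$. It is an equilibrium by Lemma 2.

For existence, take a minimal winning coalition $C$ and $i\in C$. The set $C\setminus\{i\}$ is blocking, because $C$ shares two members with every winning coalition. Its complement is blocking, because $C\setminus\{i\}$ is not winning. Each contains a minimal blocking coalition.

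If $f\equiv G\equiv1$, then $\pi(x_i;\mathbf 1_{S_i})=c(\beta_i-x_i)/c(x_i-\alpha_i)$. Each politician thus stands at the midpoint of her clientele. This gives $x^*=y^*/3$, $y^*=(2+x^*)/3$ and $z^*=\tfrac12$, which yield the stated values. ∎

### Step 7: Entry after platforms

Whenever $i$ earns a rent, $\rho=\tau_i$. If entry follows platform choice, her payoff from $t$ is therefore $\int[c(\tau_i)-c_t]^+fG(\tau_i)$. At the original profile $\tau_i\le\rho$, so this payoff is at least (A.2), with equality at $t=x_i$. A deviation that is profitable under our timing is thus profitable under the other.

## Appendix B. Proof of Theorem 2

Let $[x,y]$ be a minimal interval of an equilibrium, and let $i$ stand at $x$. We claim that $\tau_i(b)$ lies between $|x-b|$ and $|y-b|$ for every $b$.

It is at most the larger of the two, since $[x,y]$ is winning. Suppose it is below the smaller. Then some winning $C$ has $C\setminus\{i\}$ inside an interval $I$ containing neither $x$ nor $y$. If $I\subset(x,y)$, then $C\subseteq N([x,y))$, contradicting minimality. Otherwise $I$ is disjoint from $[x,y]$. Then $C$ and $N([x,y])$ share at most the member $i$, which is impossible in a checked constitution. This proves the claim.

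Fix $t$ and $b$. The function

$$
s\mapsto[s-c_t(b)]^+-[s-c_x(b)]^+
$$

is nondecreasing for $s\le c_x(b)$ and nonincreasing for $s\ge c_x(b)$. By the claim, its value at $c(\tau_i(b))$ is at least its value at $c_y(b)$. Integrating and using (A.2),

$$
0\ge U_i(t)-U_i(x)\ge\int[c_y-c_t]^+f-\int[c_y-c_x]^+f.
$$

So $x$ is a best response to $y$ in the two-politician game. Symmetrically, $y$ is a best response to $x$. Part (i) now follows from (A.1).

For (ii), fix one triple from Lemma 2 with $g=f$, and use the coalitions constructed in Step 6. The resulting wage is $\max\{c_x,c_y\}$ under every checked constitution.

The last assertion follows because the two-politician game is itself checked, and distinct ordered pairs give distinct schedules. ∎

## Appendix C. Proof of Theorem 3

If $p<q$, Step 5 applies. If $p=q=z$, Lemma 1 shows that exactly one politician stands at $z$. Both $[0,z]$ and $[z,1]$ are winning by definition of the pivots.

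In the second case, let $f\equiv G\equiv1$, so that each politician stands at the midpoint of her clientele. Platforms $x<z$ and $y>z$, and $z$ itself, then satisfy

$$
x=\frac{R(x)}3,\qquad y=\frac{2+L(y)}3,\qquad 2z=L(z)+R(z).
$$

Every minimal interval contains $z$, and $\{z\}$ is not winning. Hence $[L(z),z]$ and $[z,R(z)]$ are minimal and nondegenerate. It follows that $L(z)=z/3$ and $R(z)=(2+z)/3$. The third equation gives $z=\tfrac12$, so $L(z)=\tfrac16$ and $R(z)=\tfrac56$.

Any other minimal interval $[x,y]$ has $x<z<y$. It satisfies $x=y/3$ and $y=(2+x)/3$, and so equals $[\tfrac14,\tfrac34]$. Thus $R(x)\in\{\tfrac12,\tfrac34,\tfrac56\}$ for every platform $x<z$, which gives $x\in\{\tfrac16,\tfrac14,\tfrac5{18}\}$. The right side is symmetric. ∎

*Existence under quota rules.* Let $G\equiv1$ and let the quota be $k\ge2$. Then $\tau_i(b)$ is the $(k-1)$th smallest distance from $b$ to another politician. The sum of the $k-1$ smallest of all $n$ costs equals the corresponding sum without $i$, less $[c(\tau_i)-c_{x_i}]^+$. The negative of its integral against $f$ is therefore an exact potential (Monderer and Shapley, 1996). It is continuous on $[0,1]^n$, and any maximizer is an equilibrium. Under majority rule with odd $n$, both pivots equal the median platform, so every equilibrium is of the second kind.

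## Appendix D. Proof of Theorem 4

By symmetry and uniqueness, $x^*+y^*=1$, so members of both wings earn the same payoff $\bar u$. Put

$$
V(t;a,a')=\int[\max\{c_a,c_{a'}\}-c_t]^+g^*.
$$

In any profile in which $[a,a']$ is winning, a politician at $t$ earns at most $V(t;a,a')$. The minimizing properties in the proof of Lemma 2 give three facts:

1. $V(\cdot;x^*,y^*)$ is maximized at $z^*$, where it equals a centrist's payoff.
2. $V(t;t,y^*)\le\bar u$ and $V(t;x^*,t)\le\bar u$ for all $t$.
3. $V(t;z^*,y^*)\le V(x^*;z^*,y^*)=\bar u$ for all $t$.

Suppose a nonempty, non-blocking coalition $D$ deviates and all its members gain. Since $N\setminus D$ is winning, $[x^*,y^*]$ remains winning. By fact 1, $D$ contains no centrist, so each member must now earn more than $\bar u$. By fact 2, each new platform lies in $(x^*,y^*)$.

Let $p'$ and $q'$ be the new pivots. All platforms lie in $[x^*,y^*]$, so $[t,y^*]$ is winning for $t\le p'$, and $[x^*,t]$ is winning for $t\ge q'$. By fact 2, all members of $D$ stand in $(p',q')$. Hence $p'<q'$, and both are platforms of politicians outside $D$.

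By symmetry, assume that $D$ meets the left wing $A$. Minimality implies that $A\setminus D$ is not blocking, so $p'>x^*$. Therefore $(p',q')=(z^*,y^*)$, and $[z^*,y^*]$ is winning. Fact 3 now shows that no member gains, a contradiction.

Finally, move the wings to $x^*-s$ and $y^*+s$. A member of the left wing earns

$$
\int_0^{1/2}(c_{y^*+s}-c_{x^*-s})\,g^*.
$$

At $s=0$, the first term has positive derivative by (A.4), and the second has zero derivative by Lemma 1. The right wing is symmetric, so all wing members gain for small $s>0$. ∎

## Appendix E. Proof of Theorem 5

Let $(\alpha,\beta)$ be admissible for $i$. By (A.3), in equilibrium $x_i$ maximizes

$$
H(t)=e_i(t)-\int_\alpha^\beta c_t\,db,\qquad\text{where}\quad H'(t)=e_i'(t)+c(|\beta-t|)-c(|t-\alpha|).
$$

*Part (i).* Use the clientele $S_i$. If $x_i$ is interior, $H'(x_i)=0$ gives

$$
|c(\beta_i-x_i)-c(x_i-\alpha_i)|\le\varepsilon.
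$$

If $x_i=0$, then $\alpha_i=0$, and $H'(0)\le0$ gives the same inequality. The case $x_i=1$ is symmetric. Writing $\omega=\omega(\varepsilon)$, we obtain $|\alpha_i+\beta_i-2x_i|\le\omega$. The same bound holds with any admissible interval in place of $S_i$.

If $x_i\le q$, the coalition $N([0,x_i))\cup\{i\}$ is not winning in either of two situations. When $x_i<q$, this follows from the definition of $q$. When $x_i=p=q$, it shares only $i$ with the winning coalition $N([p,1])$. By $(\ast)$, the interval $(0,\beta_i)$ is thus admissible whenever $x_i\le p$. Symmetrically, $(\alpha_i,1)$ is admissible whenever $x_i\ge q$.

Platforms $x\le p$ and $y\ge q$ therefore satisfy

$$
|R(x)-3x|\le2\omega,\qquad |2+L(y)-3y|\le2\omega.
$$

Let $\Delta$ be the largest of the numbers $|x-\tfrac14|$ and $|y-\tfrac34|$ over such platforms. Since $R(x)\ge q$ and $L(y)\le p$ are platforms, $3\Delta\le\Delta+2\omega$. Hence $\Delta\le\omega$. Platforms in $(p,q)$ have clientele $(0,1)$ and lie within $\omega/2$ of $\tfrac12$. The bound on $\rho$ follows from (A.1).

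*Part (ii).* We first show that $p<q$. Suppose $i$ stands at $p=q$. As just shown, $(0,\beta_i)$ and $(\alpha_i,1)$ are admissible, and hence so is $(0,1)$. For the interval $(0,1)$ we have $H'(0)>0>H'(1)$, so $p$ is interior and $\beta_i<1$. The conditions $H'(p)=0$ for $(0,1)$ and for $(0,\beta_i)$ are then incompatible.

Next we bound the pivots. A politician at $q$ has a clientele $(\alpha,1)$. If $q<\eta$, then $H'(q)\ge c(1-q)-c(q)>0$. Thus $q\ge\eta$, and symmetrically $p\le1-\eta$. A politician at $p$ has a clientele $(0,\beta)$ with $\beta\ge(p+\eta)/2$. If $p<\eta/3$, then $\beta>2p$ and $H'(p)>0$. Thus $p\ge\eta/3$, and symmetrically $q\le1-\eta/3$.

Let $\Lambda$ be a Lipschitz constant for $c$, and put

$$
M=K+2\Lambda,\qquad \sigma=\min_{0\le r\le1-\eta/2}\big[c(r+\eta/2)-c(r)\big]>0,\qquad \delta=\min\Big\{\frac\eta3,\ \frac{\sigma}{2M}\Big\}.
$$

Let $i$ hold the smallest platform above $p$, and write $x_i=p+d\le q$. Suppose $d<\delta$. Her clientele is $(\alpha,1)$ with $\alpha\le(1+p)/2$. Her platform is interior, so $H'(x_i)=0$.

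Consider a move to $t=p-d\ge0$. Since $H'$ is $M$-Lipschitz, $H(t)-H(x_i)\ge-2Md^2$. By (A.2) and the identity $[a]^+=a+[-a]^+$, her total gain is at least

$$
H(t)-H(x_i)+\int_\alpha^1[c_t-c(\tau_i)]^+\,db.
$$

For $b\ge(1+p)/2$ we have $\tau_i(b)\le b-p$, because $[p,1]$ is winning. With $a=(1-p)/2\ge\eta/2$, the integral is therefore at least

$$
\int_a^{2a}[c(r+d)-c(r)]\,dr=\int_0^d[c(2a+r)-c(a+r)]\,dr\ge\sigma d.
$$

Her gain is at least $\sigma d-2Md^2>0$, a contradiction. Hence $d\ge\delta$. The argument at $q$ is symmetric.

*Part (iii).* Under a quota rule, add $\sum_ie_i(x_i)$ to the potential in Appendix C. If every $e_i$ equals $e$, subtract from $\psi$, $\Psi$ and $\Phi$ the value of $e$ at each of their arguments. The proof of Lemma 2 then applies unchanged, with the coalitions from Step 6. ∎
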